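# Limits of ISS-Based Robustness to Thermal Damping for the 1-D Wave PDE with Heat Exchange at the Ends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic proved that a string under the passive damper $u_x(t,1)=-au_t(t,1)$ is Input-to-State Stable (ISS) for all values of the viscous, thermal and Kelvin-Voigt coefficients, provided that both ends are held at the reference temperature. We study how far this result extends to Newton's law of cooling, with heat transfer coefficients $H_0$ at the pinned end and $H_1$ at the damped end, not both zero. If $H_0>\cosh(\pi)H_1$, then for every gain and any amount of viscous and Kelvin-Voigt damping, suitable large thermal constants produce exponentially growing solutions. If $H_0=0$ or $H_1=\infty$, then ISS holds for all values of the constants. For sufficiently weak thermoelastic coupling, we give a sufficient condition for ISS that involves all four damping mechanisms. Whenever this condition is not automatic, its explicit constant is the best one valid for all wave speeds.

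## 1. Introduction

The passive damper is designed for the ideal wave equation, so it is natural to ask whether it still works when dissipative effects are put back into the model. Karafyllis and Krstic [8] gave a positive answer for three such effects:

1) viscous damping,

2) thermal damping,

3) Kelvin-Voigt damping.

Their ISS estimates place no restriction on the gain or on the material constants. They do assume that both ends of the string are isothermal, and other thermal boundary conditions are proposed in [8] as a subject for future work.

We show that this assumption matters. The damper of [8] prescribes the *strain* at the free end. When the temperature of that end can vary, the thermal stress does work there, and thermal "damping" can become a source of energy. If the pinned end stays isothermal, no finite heat transfer coefficient at the free end preserves the unrestricted conclusion of [8]. For weak coupling we find exactly when the danger is present: with an isothermal pinned end, it is when the Biot number of the free end is below $\pi(4-\pi)/(\pi^2-8)\approx1.442$. On the other hand, insulating the pinned end restores ISS for all constants, although the energy identity still contains an indefinite term.

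Exponential stability of thermoelastic rods under boundary conditions that dissipate the energy is classical (see [6,10,11]). ISS and asymptotic gains for strings with Kelvin-Voigt damping are studied in [7,9]. Other neglected effects are known to destabilize boundary feedback: delays [2], diffusion in transport systems with anti-located sensing [1], and the passage to more accurate beam models under a non-dissipative feedback [5]. We are not aware of earlier instability results or thresholds for the problem considered here. We borrow the Lyapunov construction and the functional $\|u_t-\sigma u_{xx}\|^2$ from [8], and the idea of using higher-order energy identities from [11].

Section 2 describes the model. The results are stated and discussed in Section 3 and proved in Section 4. Section 5 records what remains open.

**Notation.**

* $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of the complex space $L^2(0,1)$. The inner product is linear in its first argument. $H^k$ is the Sobolev space on $(0,1)$, and $\Re_+=[0,+\infty)$.
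* $\Gamma_+=\max(\Gamma,0)$ and $(m)_l=m(m-1)\cdots(m-l+1)$. We set $1/l!=0$ for integers $l<0$.
* $C$ denotes a positive constant that may change from line to line.

## 2. The Model

For $t>0$ and $x\in(0,1)$, the displacement $u$ and the temperature deviation $\theta$ satisfy

$$u_{tt}=c^2u_{xx}+\sigma u_{xxt}-\mu u_t-b\theta_x+f,\qquad \theta_t=k\theta_{xx}-\lambda u_{xt},\tag{2.1}$$

$$u(t,0)=0,\qquad u_x(t,1)=-au_t(t,1)+d(t),\tag{2.2}$$

$$k\theta_x(t,0)=H_0\theta(t,0),\qquad k\theta_x(t,1)=-H_1\theta(t,1).\tag{2.3}$$

Here $a,c,b,k,\lambda>0$ and $\mu,\sigma\ge0$, while $f$ and $d$ are disturbances. As in [8], we take $d\equiv0$ when $\sigma>0$.

The coefficients $H_0,H_1$ lie in $[0,\infty]$. The value $0$ describes an insulated end, and $\infty$ means that $\theta=0$ at that end. Models (C) and (D) of [8] are the case $H_0=H_1=\infty$. **Throughout, $(H_0,H_1)\neq(0,0)$**, since otherwise every constant temperature is an equilibrium.

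Solutions are understood in the class

$$u\in C^0(\Re_+;H^2)\cap C^1(\Re_+;H^1)\cap C^2(\Re_+;L^2),\qquad \theta\in C^0(\Re_+;H^2)\cap C^1(\Re_+;L^2),$$

with $u\in C^1(\Re_+;H^2)$ in addition when $\sigma>0$. We use the state norms of [8]. Thus $\mathcal N(t)^2=\|u_t\|^2+\|u_x\|^2+\|\theta\|^2$ when $\sigma=0$, and $\|u_{xx}\|^2+|u_t(t,1)|^2$ is added when $\sigma>0$.

The system is called **ISS** if there are $G,\omega,\gamma_1,\gamma_2>0$ such that all solutions satisfy, for $t\ge0$,

$$\mathcal N(t)\le Ge^{-\omega t}\mathcal N(0)+\gamma_1\sup_{[0,t]}\|f\|+\gamma_2\sup_{[0,t]}|d|.\tag{2.4}$$

It is called **unstable** if, for $f=d=0$, it has a nonzero smooth solution $e^{st}(u(x),\theta(x))$ with $\operatorname{Re}s>0$. Taking real and imaginary parts shows that an unstable system is not ISS.

Let $r_i=k/H_i$ be the reciprocal Biot numbers, and define

$$\Gamma:=\frac2\pi\cdot\frac{2/\pi+r_1}{1+r_0+r_1}-\frac12 .\tag{2.5}$$

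By continuity, $\Gamma=-1/2$ if $H_0=0$, and $\Gamma=2/\pi-1/2\approx0.137$ if $H_1=0$. Note that

$$\Gamma\le0\iff \pi(4-\pi)\,r_1\le\pi^2r_0+\pi^2-8 .\tag{2.6}$$

## 3. Main Results

The first result shows that neither the gain nor the other damping mechanisms can provide unconditional robustness.

**Theorem 1 (Instability for Every Gain):** *Suppose that $H_0>\cosh(\pi)H_1$, and let $a,c>0$, $\mu,\sigma\ge0$ be arbitrary. For every sufficiently large $B$ there is $k_0>0$ such that (2.1)–(2.3) is unstable whenever $k\ge k_0$ and $b\lambda=Bk$.*

The second result concerns weak coupling, where one would be most tempted to neglect thermal effects.

**Theorem 2 (Sharp Threshold for Weak Coupling):** *Fix $k,H_0,H_1$.*

*(a) For every $c>0$ there is $\varepsilon>0$ such that (2.1)–(2.3) is ISS for all $a,b,\lambda>0$, $\mu,\sigma\ge0$ with $b\lambda\le\varepsilon$ and*

$$ac^2+\frac\mu2+\frac{\pi^2\sigma}8\ \ge\ \Gamma\,\frac{b\lambda}k .\tag{3.1}$$

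*(b) Suppose that $0<\Gamma'<\Gamma$. For every sufficiently small $c>0$ there is $\varepsilon>0$ such that (2.1)–(2.3) is unstable whenever $b\lambda\le\varepsilon$ and*

$$ac^2+\frac\mu2+\frac{\pi^2\sigma}8\ \le\ \Gamma'\,\frac{b\lambda}k .\tag{3.2}$$

The third result does not require the coupling to be weak.

**Theorem 3 (ISS Beyond Weak Coupling):** *If $H_0=0$ or $H_1=\infty$, then (2.1)–(2.3) is ISS for all $a,c,b,k,\lambda>0$ and $\mu,\sigma\ge0$. For general $H_0,H_1$, it is ISS whenever*

$$b\lambda<4ac^2\Big(H_1+\frac{k}{1+r_0}\Big).\tag{3.3}$$

**Remarks: (i)** Call a pair $(H_0,H_1)$ *robust* if ISS holds for all values of the other constants, which is the conclusion of [8]. Theorems 1 and 3 give three equivalences:

* The pair $(\infty,H_1)$ is robust if and only if $H_1=\infty$.
* A given $H_1$ forms a robust pair with every admissible $H_0$ if and only if $H_1=\infty$.
* A given $H_0$ forms a robust pair with every admissible $H_1$ if and only if $H_0=0$.

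**(ii)** By Theorem 2, condition (2.6) is necessary and sufficient for the following property: at each wave speed, sufficiently weak coupling preserves ISS for all $a>0$ and $\mu,\sigma\ge0$ simultaneously. For $H_0=\infty$ the condition reads $H_1/k\ge\pi(4-\pi)/(\pi^2-8)$. It holds for every $k$ if and only if

$$H_0\le\frac{\pi}{4-\pi}H_1,\qquad \frac{\pi}{4-\pi}\approx3.66 .$$

Above this ratio, some gains can be destabilized. Above the ratio $\cosh\pi\approx11.59$, every gain can.

**(iii)** Let $H_0=\infty$, $H_1=0$ and $\mu=\sigma=0$. By (3.3), the condition $ac^2>b\lambda/(4k)$ gives ISS at any coupling strength. By Theorem 2(b), the factor $1/4$ cannot be replaced by a number below $2/\pi-1/2$.

**(iv)** The instability belongs to the strain feedback (2.2). For $\sigma=0$, adding $bc^{-2}\theta(t,1)$ to its right-hand side gives the classical traction damper and cancels the indefinite term in (4.8) below. The two laws coincide on the ideal string and on model (C) of [8], so neither model can distinguish them.

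## 4. Proofs of Main Results

Rescaling time replaces $(c,a,\mu,\sigma,b,k,H_i)$ by $(1,ac,\mu/c,\sigma/c,b/c^2,k/c,H_i/c)$. We therefore take $c=1$ and set

$$\beta=b\lambda/k,\qquad \tau=1/k,\qquad h_i=H_i/k .$$

In the original variables, $\beta=b\lambda/(ck)$ and $\tau=c/k$.

For $s\ne0$, the pair $e^{st}(u,\lambda\tau s\Theta)$ solves the unforced system exactly when, with $\psi:=\Theta'$,

$$(1+\sigma s)u''=s(s+\mu)u+\beta s\psi,\qquad \psi'=\tau s\Theta+u',\tag{4.1}$$

$$u(0)=0,\quad u'(1)=-asu(1),\quad \psi(0)=h_0\Theta(0),\quad\psi(1)=-h_1\Theta(1).\tag{4.2}$$

A nonzero solution of (4.1), (4.2) is a *mode*, and the corresponding $s$ is a *root*. The roots are the zeros of the determinant obtained by applying (4.2) to a fundamental matrix of (4.1). This determinant is analytic in $(s,a,\mu,\sigma,\beta)$ wherever $1+\sigma s\neq0$.

Let $V$ be the space of $\chi\in H^1$ that vanish at the isothermal ends, and put

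$$\mathfrak h(\Theta,\chi)=(\Theta',\chi')+\sum_{i:\,h_i<\infty}h_i\Theta(i)\overline{\chi(i)},\qquad \mathfrak h[\Theta]=\mathfrak h(\Theta,\Theta).$$

Since $(h_0,h_1)\neq(0,0)$, $\mathfrak h[\cdot]^{1/2}$ is equivalent to the $H^1$ norm on $V$. The thermal part of (4.1), (4.2) is equivalent to

$$\mathfrak h(\Theta,\chi)+\tau s(\Theta,\chi)=-(u',\chi)=(u,\chi')-u(1)\overline{\chi(1)},\qquad\chi\in V.\tag{4.3}$$

It follows that $0$ is not a root, and that $u\ne0$ for every mode with $\operatorname{Re}s\ge0$. Testing the first equation of (4.1) with $u$ gives

$$(s+\mu)\|u\|^2+(\sigma+s^{-1})\|u'\|^2+a(1+\sigma s)|u(1)|^2+\beta(\psi,u)=0 .\tag{4.4}$$

The real parts of (4.4) and of (4.3) with $\chi=\Theta$ are

$$\operatorname{Re}s\Big(\|u\|^2+\frac{\|u'\|^2}{|s|^2}+a\sigma|u(1)|^2\Big)+\mu\|u\|^2+\sigma\|u'\|^2+a|u(1)|^2=-\beta\operatorname{Re}(\psi,u),\tag{4.5}$$

$$\operatorname{Re}(\psi,u)=\mathfrak h[\Theta]+\tau\operatorname{Re}s\,\|\Theta\|^2+\operatorname{Re}\big(u(1)\overline{\Theta(1)}\big).\tag{4.6}$$

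We begin with the counterexample.

**Proof of Theorem 1:** Put $T=\tau\Theta$. The thermal equations become

$$T'=\tau\psi,\qquad\psi'=u'+sT,\qquad \psi(0)=H_0T(0),\qquad\psi(1)=-H_1T(1),$$

where the condition at $0$ means $T(0)=0$ if $H_0=\infty$. In these variables the determinant is analytic in $(s,\tau)$, also at $\tau=0$. By Hurwitz's theorem, it suffices to find an isolated root with $\operatorname{Re}s>0$ for $\tau=0$ and each large $\beta$.

For $\tau=0$ the function $T$ is constant. Integrating the equation for $\psi$ gives

$$\psi=u-u(1)\ell,\qquad \ell(x)=\frac{H_0+sx}{H_0+H_1+s},$$

with $\ell\equiv1$ if $H_0=\infty$. Hence

$$u''=\kappa^2\big(u-\eta\, u(1)\ell\big),\qquad \kappa^2=\frac{s(s+\mu+\beta)}{1+\sigma s},\qquad\eta=\frac\beta{s+\mu+\beta}.$$

If $u(1)=0$, then $u'(1)=0$ and the solution is trivial. So take $u(1)=1$, $u'(1)=-as$ and solve from $x=1$. The condition $u(0)=0$ becomes

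$$F:=\eta\ell(0)+\big(1-\eta\ell(1)\big)\cosh\kappa+(as+\eta\ell')\frac{\sinh\kappa}\kappa=0 .$$

As $\beta\to\infty$ with $|\kappa|=O(\log\beta)$, the quadratic relation between $s$ and $\kappa$ has a solution $s=\kappa^2(1+o(1))/\beta$ that is analytic in $\kappa$. We use it to regard $F$ as a function of $\kappa$.

*Case 1: $H_1>0$ and $H_0<\infty$.* Locally uniformly in $\kappa$,

$$F\to\frac{H_0+H_1\cosh\kappa}{H_0+H_1}.$$

The limit vanishes at $\kappa_0=\operatorname{arccosh}(H_0/H_1)+i\pi$, and the hypothesis says that $\operatorname{Re}\kappa_0^2>0$. Hurwitz's theorem gives an isolated zero of $F$ tending to $\kappa_0$. For this zero, $\operatorname{Re}s>0$ when $\beta$ is large.

*Case 2: $H_1=0$ or $H_0=\infty$.* Put $a'=a+1/H_0$, define $R>0$ by $a'Re^R=2\beta$, and write $\kappa=R+i\pi+w$ with $|w|\le1$. Now $\ell(1)=1$. The first term of $F$ tends to $1$, and the second is $O(e^R/\beta)=O(1/R)$. The third equals $a'(1+o(1))\kappa\sinh\kappa/\beta$, which tends to $-e^w$.

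Thus $F\to1-e^w$ uniformly, and $F$ has an isolated zero with $w\to0$. For this zero $\arg\kappa\to0$, so $\operatorname{Re}s>0$ when $\beta$ is large. ◁

The leading-order equation in Case 2, $a'\kappa\sinh\kappa+\beta=0$, also governs the thermostat model of Guidotti and Merino [4].

The stability proofs use the following reduction.

**Lemma 1:** *If there is no root with $\operatorname{Re}s\ge0$, then the system is ISS. Moreover, if $b$ ranges over a compact subset of $(0,\infty)$ and the other constants are fixed, the roots with $\operatorname{Re}s\ge0$ are uniformly bounded.*

**Proof:** Let $V_0=\{\varphi\in H^1:\varphi(0)=0\}$, $v=u_t$ and $w=v(1)$. Solutions satisfy, for $\varphi\in V_0$ and $\chi\in V$,

$$\begin{aligned}&(v_t,\varphi)+(a\sigma\dot w+aw-d)\overline{\varphi(1)}+(u_x+\sigma v_x,\varphi')+(\mu v+b\theta_x-f,\varphi)=0,\\&(\theta_t,\chi)+k\mathfrak h(\theta,\chi)+\lambda(v_x,\chi)=0 .\end{aligned}\tag{4.7}$$

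Let $Z=(u,v,w,\theta)\in\mathcal H=V_0\times L^2\times\mathbb C\times L^2$, where $w$ is omitted from the state if $\sigma=0$. Use the norm

$$\|Z\|_{\mathcal H}^2=2E=\|u_x\|^2+\|v\|^2+a\sigma|w|^2+\tfrac b\lambda\|\theta\|^2.$$

For $f=d=0$, equations (4.7) and $u_t=v$ define an operator $A$ by $\dot Z=AZ$. Its domain consists of the states with $v\in V_0$, $w=v(1)$, $\theta\in V$ and $AZ\in\mathcal H$. Taking $\varphi=v$ and $\chi=\theta$ gives

$$\dot E=-\sigma\|v_x\|^2-\mu\|v\|^2-a|w|^2-\tfrac{bk}\lambda\mathfrak h[\theta]-b\operatorname{Re}(\theta(1)\bar w)+\operatorname{Re}\big((f,v)+d\bar w\big).\tag{4.8}$$

Let $\Pi$ be the orthogonal projection in $L^2$ onto the first $N$ eigenfunctions of $\mathfrak h$. The trace inequality $|\theta(1)|^2\le C\|\theta\|\,\mathfrak h[\theta]^{1/2}$ shows that, for $N$ and $K$ large,

$$b|\theta(1)w|\le\tfrac a2|w|^2+\tfrac{bk}{2\lambda}\mathfrak h[\theta]+K\tfrac b\lambda\|\Pi\theta\|^2 .$$

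Put $A_0=A-K\Pi$, with $\Pi$ acting on the last component. Then $\operatorname{Re}\langle A_0Z,Z\rangle_{\mathcal H}\le-\mathcal D$, where

$$\mathcal D=\sigma\|v_x\|^2+\mu\|v\|^2+\tfrac a2|w|^2+\tfrac{bk}{2\lambda}\mathfrak h[\theta].$$

After eliminating $u$, the equation $(I-A_0)Z=Z_1$ is a coercive variational problem for $(v,\theta)\in V_0\times V$. By the Lax-Milgram and Lumer-Phillips theorems, $A_0$ generates a contraction semigroup.

This semigroup is exponentially stable. If $\sigma=0$, take $\Phi=2\operatorname{Re}(xu_x,v)$, for which

$$\dot\Phi=(1+a^2)|w|^2-\|v\|^2-\|u_x\|^2-2\operatorname{Re}(xu_x,\mu v+b\theta_x).$$

If $\sigma>0$, take $\Phi=\operatorname{Re}\big((v,u)+a\sigma w\overline{u(1)}\big)$, for which

$$\dot\Phi=\|v\|^2+a\sigma|w|^2-\|u_x\|^2-\operatorname{Re}\big(\sigma(v_x,u_x)+(\mu v+b\theta_x,u)+aw\overline{u(1)}\big).$$

In both cases $|\Phi|\le CE$ and $\dot\Phi\le-E+C\mathcal D$. So $E+\epsilon\Phi$ is equivalent to $E$ and decays exponentially for small $\epsilon>0$.

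We now use a standard result on quasi-compact semigroups [3, Section V.3]. A compact perturbation of the generator of an exponentially stable semigroup again generates an exponentially stable semigroup, provided that it has no eigenvalue with $\operatorname{Re}s\ge0$. Here $AZ=0$ gives successively $v=0$, $\theta=0$, $u=0$, and the other eigenvalues in that half-plane are the roots. Under the hypothesis of the lemma there is therefore $t_*>0$ with $\|e^{t_*A}\|\le1/2$.

With inputs, (4.8) gives

$$\dot E\le-\tfrac12\mathcal D+C(E+\|f\|^2+|d|^2).\tag{4.9}$$

Apply this to the difference between a solution and a classical trajectory of $e^{tA}$. By Gronwall's inequality and the density of the domain of $A$,

$$\|Z(t_0+t)-e^{tA}Z(t_0)\|_{\mathcal H}\le C\sup_{[t_0,t_0+t]}(\|f\|+|d|),\qquad 0\le t\le t_* .$$

Iteration gives the ISS estimate in $\mathcal H$, which is (2.4) when $\sigma=0$.

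For $\sigma>0$, the function $g=v-\sigma u_{xx}$ satisfies $g_t=-g/\sigma+(1/\sigma-\mu)v-b\theta_x+f$. By (4.9), for small $\epsilon>0$ the functional $E_1=E+\epsilon\|g\|^2$ satisfies $\dot E_1\le-E_1/\sigma+C(E+\|f\|^2)$. Together with the estimate for $E$, this gives (2.4).

For the last assertion, note that $K$, $\Pi$ and the decay constants of $e^{tA_0}$ can be chosen uniformly in $b$. Let $AZ=sZ$ with $Z\ne0$ and $\operatorname{Re}s\ge0$. From $Z=K(s-A_0)^{-1}\Pi Z$ we get $\|Z\|_{\mathcal H}\le C\|\Pi\theta\|$. From $\operatorname{Re}\langle AZ,Z\rangle_{\mathcal H}\ge0$ we get $|w|\le C\|\Pi\theta\|$. Take $\chi=\Pi\theta$ in (4.7) and integrate $(v_x,\chi)$ by parts. This gives $|s|\,\|\Pi\theta\|^2\le C\|\Pi\theta\|^2$, so $|s|\le C$. ◁

The next lemma is the main step towards Theorem 2. It shows that, to first order in the coupling, heat conduction can excite only the fundamental vibration, and that the worst case is the limit of fast conduction.

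For an integer $n\ge1$ and $\zeta\ge0$, let $\Theta$ solve (4.3) with $u=\sin(n\pi x/2)$ and with $\tau s$ replaced by $i\zeta$. Define

$$W_n(\zeta)=\operatorname{Re}(\Theta',u).$$

**Lemma 2:** *We have $W_1(0)=-\Gamma$. For all $\zeta>0$,*

$$W_1(\zeta)>-\Gamma_+,\qquad W_n(\zeta)>0\quad(n\ge2).$$

**Proof:** If $n$ is even, then $u(1)=0$ and (4.6) gives $W_n=\mathfrak h[\Theta]>0$. Let $n$ be odd, and assume until Step 5 that $r_0,r_1<\infty$. Put

$$\nu=\tfrac{n\pi}2,\quad\Omega=\nu^2,\quad\rho=\sin\nu=\pm1,\quad z=i\zeta,\quad y=\zeta^2,\quad L=1+r_0+r_1 .$$

We will write $W_n$ as a quotient of two entire functions of $y$ and compare their Taylor coefficients.

*Step 1: A formula for $W_n$.* We have $\Theta=(\phi-\nu\cos\nu x)/(\Omega+z)$, where

$$\phi''=z\phi,\qquad\phi(0)-r_0\phi'(0)=\nu,\qquad\phi(1)+r_1\phi'(1)=-r_1\Omega\rho .$$

Set $X=\cosh\sqrt z$, $Y=\sinh\sqrt z/\sqrt z$ and $D=Y+(r_0+r_1)X+r_0r_1zY$. Unique solvability of (4.3) gives $D\ne0$, and

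$$D\phi'(0)=-\nu(X+r_1zY)-r_1\Omega\rho,\qquad D\phi(1)=r_1\big(\nu-\Omega\rho(r_0X+Y)\big).$$

Integration by parts gives $(\Omega+z)(\phi',u)=z\rho\phi(1)+\nu\phi'(0)$. Therefore

$$(\Theta',u)=\frac{\Omega}{2(\Omega+z)}-\frac{\Omega N}{(\Omega+z)^2D},\qquad N=X+2r_1zY+r_0r_1zX+\frac{r_1\rho(\Omega-z)}\nu .$$

In particular $W_n(0)=\frac12-(1+\rho\nu r_1)/(\Omega L)$. This equals $-\Gamma$ for $n=1$, and it is at least $\frac12-\frac1\nu>0$ for $n\ge3$. Moreover $W_n=P/Q$, where

$$P=\tfrac\Omega2(\Omega^2+y)|D|^2-\operatorname{Re}\big[(\Omega-z)^2N\bar D\big],\qquad Q=\Omega^{-1}(\Omega^2+y)^2|D|^2 .$$

*Step 2: Taylor coefficients.* The product formulas for hyperbolic functions give

$$q_0:=|X|^2=\sum_j\frac{(4y)^j}{(4j)!},\qquad q_1:=\operatorname{Re}(X\bar Y)=\sum_j\frac{(4y)^j}{(4j+1)!},$$

$$q_2:=|Y|^2=\sum_j\frac{2(4y)^j}{(4j+2)!},\qquad q_3:=\frac{\operatorname{Im}(X\bar Y)}\zeta=\sum_j\frac{2(4y)^j}{(4j+3)!}.$$

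Thus

$$|D|^2=(1+r_0^2r_1^2y)q_2+(r_0+r_1)^2q_0+2(r_0+r_1)(q_1+r_0r_1yq_3)$$

has nonnegative coefficients and constant term $L^2$.

Write $g[F]=(\rho/\nu)\operatorname{Re}[(\Omega+z)^3F]$. Expanding $P=\sum_{i,l=0}^2p_{il}\,r_0^ir_1^l$, we find

$$\begin{aligned}
p_{00}&=\tfrac\Omega2(\Omega^2+y)q_2-(\Omega^2-y)q_1-2\Omega yq_3,\\
p_{10}&=\Omega(\Omega^2+y)q_1-(\Omega^2-y)q_0,\\
p_{20}&=\tfrac\Omega2(\Omega^2+y)q_0,\\
p_{21}&=\Omega y\big((\Omega^2+y)q_3-2q_0\big),\\
p_{01}&=p_{10}-4\Omega yq_2-g[Y],\\
p_{02}&=p_{20}-2y(\Omega^2-y)q_3-4\Omega yq_1-g[X],\\
p_{12}&=p_{21}-2y(\Omega^2-y)q_2-g[zY],
\end{aligned}$$

together with $p_{11}=p_{20}+p_{02}$ and $p_{22}=yp_{00}$. So it suffices to study the seven displayed functions.

Let $m=4j$, and write the coefficient of $y^j$ in a function $p$ as $(4^j/m!)\,\hat p$. Put

$$\delta=\frac{2^{-m/2}}\nu,\qquad B_e=\sum_{i=0}^3\binom3i\frac{m!\,\Omega^{3-i}}{(m+e-2i)!}\quad(e=1,0,-1).$$

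Then

$$\begin{aligned}
\hat p_{00}&=\tfrac{\Omega^3}{(m+1)(m+2)}-\tfrac{\Omega^2}{m+1}+\tfrac14m(m-5)\Omega+\tfrac14(m)_3,\\
\hat p_{10}&=\tfrac{\Omega^3}{m+1}-\Omega^2+\tfrac14(m)_3\Omega+\tfrac14(m)_4,\\
\hat p_{20}&=\tfrac12\Omega^3+\tfrac18(m)_4\Omega,\\
\hat p_{21}&=\tfrac m2\Omega^3+\tfrac18(m)_4(m-8)\Omega,\\
\hat p_{01}&=\tfrac{\Omega^3}{m+1}-\Omega^2+\tfrac14(m)_2(m-10)\Omega+\tfrac14(m)_4-(-1)^j\rho\delta B_1,\\
\hat p_{02}&=\tfrac12\Omega^3-m\Omega^2+\tfrac18(m)_3(m-11)\Omega+\tfrac14(m)_5-(-1)^j\rho\delta B_0,\\
\hat p_{12}&=\hat p_{21}-(m)_2\Omega^2+\tfrac14(m)_6-(-1)^j\rho\delta B_{-1}.
\end{aligned}$$

*Step 3: All seven numbers are positive for $m\ge12$.* This is clear for $\hat p_{20}$ and $\hat p_{21}$. It holds for $\hat p_{00}$ because the sum of its first two terms is at least $-\Omega/2$.

For the others, note that $\delta m\le1/8$, and that $\delta m\le1/24$ if $n\ge3$. Bound the terms containing $\delta$ in absolute value and collect powers of $\Omega$. With

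$$S:=\tfrac25\Omega^3-\tfrac32m\Omega^2\ge-\tfrac{25}8m^3,$$

we obtain

$$\hat p_{10},\ \hat p_{01}\ge \frac Sm+\frac{(m)_4}8,\qquad \hat p_{12}\ge mS+\frac{(m)_6}8,$$

$$\hat p_{02}\ge S+\frac{(m)_5}8+(m)_3\Big(\frac{m-11}8-3\delta m\Big)\Omega .$$

The last term is nonnegative unless $(n,m)=(1,12)$, in which case it is at least $-825$. Positivity now follows from

$$(m)_4>25m^2,\qquad (m)_5>25m^3+6600,\qquad (m)_6>25m^4 .$$

These hold at $m=12$, and in each the ratio of the left side to the right side increases with $m$.

*Step 4: The cases $m=4$ and $m=8$.* Table 1 lists the coefficients in the form $\hat p=\mathcal A-(-1)^j\rho\delta\mathcal B$.

**Table 1:** The coefficients of $y$ and $y^2$. The last column is rounded.

| $m$ | $il$ | $\mathcal A$ | $\mathcal B$ | $\hat p_{il}$ for $n=1$ |
|---|---|---|---|---|
| 4 | 00 | $\Omega^3/30-\Omega^2/5-\Omega+6$ | 0 | 2.816 |
| 4 | 10 | $\Omega^3/5-\Omega^2+6\Omega+6$ | 0 | 17.721 |
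| 4 | 20 | $\Omega^3/2+3\Omega$ | 0 | 14.913 |
| 4 | 21 | $2\Omega^3-12\Omega$ | 0 | 0.435 |
| 4 | 01 | $\Omega^3/5-\Omega^2-18\Omega+6$ | $\Omega^3/5+12\Omega^2+72\Omega$ | −1.117 |
| 4 | 02 | $\Omega^3/2-4\Omega^2-21\Omega$ | $\Omega^3+36\Omega^2+72\Omega$ | −3.1097 |
| 4 | 12 | $2\Omega^3-12\Omega^2-12\Omega$ | $4\Omega^3+72\Omega^2$ | 6.705 |
| 8 | 00 | $\Omega^3/90-\Omega^2/9+6\Omega+84$ | 0 | 98.3 |
| 8 | 10 | $\Omega^3/9-\Omega^2+84\Omega+420$ | 0 | 622.8 |
| 8 | 20 | $\Omega^3/2+210\Omega$ | 0 | 525.7 |
| 8 | 21 | $4\Omega^3$ | 0 | 60.1 |
| 8 | 01 | $\Omega^3/9-\Omega^2-28\Omega+420$ | $\Omega^3/9+24\Omega^2+1008\Omega+6720$ | −25.7 |
| 8 | 02 | $\Omega^3/2-8\Omega^2-126\Omega+1680$ | $\Omega^3+168\Omega^2+5040\Omega+20160$ | −10.3 |
| 8 | 12 | $4\Omega^3-56\Omega^2+5040$ | $8\Omega^3+1008\Omega^2+20160\Omega+40320$ | 926.7 |

First let $n\ge3$.

* For $m=4$ we have $\Omega>22$ and $\delta<1/18$, and $\mathcal A>\mathcal B/18$ in every row. To see this, divide by $\Omega^3$ and discard the positive lower-order terms of $\mathcal A$. What remains is nondecreasing in $\Omega$ and positive at $\Omega=22$.
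* For $m=8$ and $n\ge5$, the same test works with $\Omega>61$ and $\delta<1/125$.
* For $m=8$ and $n=3$ we have $\rho=-1$, so $\hat p\ge\mathcal A$. Each $\mathcal A$ is positive at $\Omega=9\pi^2/4$.

Since also $P(0)>0$, all Taylor coefficients of $P$ are positive. Hence $W_n>0$.

Now let $n=1$. We claim that $P+\Gamma_+Q$ has nonnegative coefficients. Its constant term is $(\Gamma_+-\Gamma)Q(0)\ge0$, so only $m=4,8$ remain. Definition (2.5) gives

$$r_1=\frac{\pi}{4-\pi}r_0+\frac{\pi^2-8}{\pi(4-\pi)}+\frac{2\pi}{4-\pi}\Gamma L\le3.66\,r_0+0.7+7.4\,\Gamma_+L .$$

Apply this first to one factor of $r_1^2$, and then to the resulting constant multiple of $r_1$. We get

$$1.12\,r_1+3.11\,r_1^2\le2.31+12.1\,r_0+11.4\,r_0r_1+25\,\Gamma_+L^2 .\tag{4.10}$$

For $m=4$, the left side of (4.10) bounds the two negative terms of $\hat P$ in absolute value. The right side is less than

$$\hat p_{00}+\hat p_{10}r_0+\hat p_{11}r_0r_1+\Gamma_+\hat Q,$$

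because $\hat p_{11}>11.8$ and $\hat Q\ge12\Omega L^2>29L^2$. For $m=8$, multiply (4.10) by $24$ and argue in the same way, using $\hat p_{11}>515$ and $\hat Q\ge2520L^2/\Omega>1000L^2$.

This proves the claim. The coefficient of $y^3$ is strictly positive, so $W_1+\Gamma_+>0$ for $\zeta>0$.

*Step 5: An insulated end.* The values of $W_n(\zeta)$ and $\Gamma$ for $r_i=\infty$ are their limits as $r_i\to\infty$. By Step 3, the coefficient of $y^3$ in $P$ is at least a positive multiple of $r_i^2$, while $Q=O(r_i^2)$ for fixed $\zeta$. The strict inequalities therefore persist in the limit. ◁

**Proof of Theorem 2:** *(a)* Suppose that the assertion fails. By Lemma 1, there is a sequence of parameters with

$$\beta\to0,\qquad a+\mu/2+\pi^2\sigma/8\ge\Gamma_+\beta,\tag{4.11}$$

and corresponding modes with $\operatorname{Re}s\ge0$. We may assume that $\operatorname{Im}s\ge0$ and $\|u\|=1$. Put $\nu=|s|$ and $M=\|\psi\|$. The constants below are uniform along the sequence, and $\beta$ is taken small.

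We first show that $u$ is close to a sine. By (4.3), $M\le C\|u'\|$. Multiplying (4.4) by $s/(1+\sigma s)$ and taking real parts gives $\|u'\|^2\le\nu^2+\beta\nu M$, so $\|u'\|\le\nu+\beta M$. Consequently

$$M\le C\nu,\qquad 1\le\|u'\|\le2\nu .$$

By (4.5),

$$\operatorname{Re}s+\mu+\sigma\|u'\|^2+a|u(1)|^2\le-\beta\operatorname{Re}(\psi,u)\le\beta M .\tag{4.12}$$

In particular $\operatorname{Im}s\ge\nu/2$. The imaginary part of (4.4) then gives $\|u'\|^2/\nu^2\ge1-\beta M/\operatorname{Im}s\ge1/2$, and hence $\sigma\nu^2\le2\beta M$. It follows that

$$g:=u''+\nu^2u=\Big(2s\operatorname{Re}s+\frac{\mu s-\sigma s^3}{1+\sigma s}\Big)u+\frac{\beta s\psi}{1+\sigma s}$$

satisfies $\|g\|\le6\beta M\nu$. The multiplier identity

$$|u'(1)|^2+\nu^2|u(1)|^2=\|u'\|^2+\nu^2+2\operatorname{Re}(g,xu')$$

yields $|u(1)|^2\le5+24\beta M$. The last expression in (4.3) yields $M\le C(1+|u(1)|)$. Thus $M$ and $u(1)$ are bounded.

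Variation of constants now gives, uniformly in $x$,

$$u=\alpha\sin\nu x+O(\beta),\qquad u'/\nu=\alpha\cos\nu x+O(\beta).$$

Since $\|u\|=1$ and $\nu\ge1/2$, the number $|\alpha|$ is bounded above and away from zero. Also $|u'(1)u(1)|/\nu=a|u(1)|^2=O(\beta)$, so $\sin\nu\cos\nu\to0$. Along a subsequence, either $\nu\to\infty$ or $\nu\to n\pi/2$ for some $n\ge1$.

Suppose that $\nu\to\infty$. The function

$$U=\frac\alpha\nu\big(1-\cos\nu x-x(1-\cos\nu)\big)$$

vanishes at both ends and satisfies $\|U\|\le C/\nu$ and $\|U'-u\|\to0$. With $\chi=\Theta-U$, equation (4.3) gives

$$\mathfrak h[\chi]+\tau s\|\chi\|^2=(u-U',\chi')-u(1)\overline{\chi(1)}-\tau s(U,\chi).$$

Let $J^2=\|\chi\|_{H^1}^2+\nu\|\chi\|^2$. Since $\operatorname{Re}s\ge0$, the left side has modulus at least $J^2/C$. By the trace inequality, the right side has modulus at most $C(\|u-U'\|+\nu^{-1/4}+\nu^{-1/2})J$. Hence $J\to0$ and $(\psi,u)\to1$, which contradicts (4.12).

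Suppose that $\nu\to n\pi/2$. Then $s\to in\pi/2$. After multiplication by unimodular constants, $u\to\sqrt2\sin(n\pi x/2)$ in $C^1([0,1])$. By (4.3),

$$\operatorname{Re}(\psi,u)\to2W_n(\tau n\pi/2).$$

Inequality (4.12) and Lemma 2 force $n=1$. Then $\|u'\|^2\to\pi^2/4$ and $|u(1)|^2\to2$. Dividing (4.12) by $2\beta$ and using (4.11), we obtain $\Gamma_+\le-W_1(\tau\pi/2)$. This contradicts Lemma 2.

*(b)* The function $W_1$ is continuous and $W_1(0)=-\Gamma$. So $-W_1(\tau\pi/2)>\Gamma'$ when $\tau$ is small, that is, when the original wave speed is small. Fix such a $\tau$ and let $\beta\to0$. By (3.2), $a,\mu,\sigma=O(\beta)$.

At $a=\mu=\sigma=\beta=0$ the system (4.1), (4.2) is triangular. It has the isolated root $i\pi/2$, whose modes are the multiples of the one with $u=\sin(\pi x/2)$. By Hurwitz's theorem there are roots $s\to i\pi/2$. By continuous dependence for (4.1), their suitably normalized modes converge to this mode in $C^1([0,1])$.

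By (4.5), $\operatorname{Re}s$ has the sign of

$$-\beta\operatorname{Re}(\psi,u)-\mu\|u\|^2-\sigma\|u'\|^2-a|u(1)|^2\ \ge\ \beta\big(-W_1(\tau\pi/2)-\Gamma'+o(1)\big).$$

This is positive for small $\beta$. ◁

We finish with the proof of Theorem 3.

**Proof of Theorem 3:** By Lemma 1, it suffices to exclude modes with $\operatorname{Re}s\ge0$. For such a mode, (4.5) and (4.6) give

$$a|u(1)|^2+\beta\mathfrak h[\Theta]\le\beta|u(1)||\Theta(1)|.\tag{4.13}$$

If $H_1=\infty$, the right side vanishes. Otherwise, the Cauchy-Schwarz inequality gives

$$\mathfrak h[\Theta]\ge\Big(h_1+\frac1{1+r_0}\Big)|\Theta(1)|^2,$$

while (3.3) reads $\beta<4a\big(h_1+1/(1+r_0)\big)$. So if $H_1=\infty$ or (3.3) holds, (4.13) forces $\Theta=0$. Then $u=0$, a contradiction.

It remains to treat $H_0=0$ with $r:=r_1\in(0,\infty)$. We first exclude roots $s=i\nu$ with $\nu>0$. By (4.13), a corresponding mode has $u(1)\ne0$. Normalize $u(1)=1$, and write $\psi(1)=p=\xi-i\eta$ with $\xi,\eta$ real. The boundary values are

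$$u(0)=\psi(0)=0,\quad u'(1)=-ia\nu,\quad\Theta(1)=-rp,\quad\psi'(1)=-i\nu(a+\tau rp).$$

We use three identities of increasing order.

First, (4.5) and (4.6) show that

$$I:=r\xi-r|p|^2-\|\psi\|^2>0,\qquad\text{so that}\qquad\xi>|p|^2\ge\eta^2 .\tag{4.14}$$

Second, integration by parts and the relation $u'=\psi'-i\tau\nu\Theta$ give

$$(\psi,\psi'')=a\nu\eta-\|\psi'\|^2+i\nu(a\xi+\tau r|p|^2),\tag{4.15}$$

$$(u,\psi'')=-\|\psi'\|^2-\tau\nu r\eta+i\nu(a+\tau I).\tag{4.16}$$

We also have $\psi''=u''+i\tau\nu\psi$, $\ \beta\psi=(\sigma+s^{-1})u''-(s+\mu)u$ and $(u,u'')=ia\nu-\|u'\|^2$. Therefore

$$\beta\operatorname{Re}(\psi,\psi'')=\beta\operatorname{Re}(\psi,u'')=\sigma\|u''\|^2+\mu\|u'\|^2+a\nu^2 .$$

Comparison with (4.15) yields

$$\operatorname{Re}(\psi,\psi'')>0,\qquad\|\psi'\|^2\le a\nu\eta,\qquad\nu\le\beta\eta .\tag{4.17}$$

Third, (4.1) implies

$$(1+\sigma s)\psi''=s(s+\mu)u+s(\beta+\tau+\sigma\tau s)\psi .$$

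Take the real part of the inner product with $\psi''$. By (4.16) and (4.17), the terms on the right that contain $\mu$ or $\sigma$ are nonpositive. Using (4.14)–(4.17), we get

$$\begin{aligned}\|\psi''\|^2&\le\nu^2\big(\|\psi'\|^2+\tau\nu r\eta\big)-(\beta+\tau)\nu^2\big(a\xi+\tau r|p|^2\big)\\&\le\nu^2\eta\,(a+\tau r)\big(\nu-(\beta+\tau)\eta\big)<0,\end{aligned}$$

which is impossible.

Roots occur in conjugate pairs and $0$ is not a root. So for no $b>0$ is there a root on the imaginary axis. For small $b$, condition (3.3) holds, and there is no root in the right half-plane. As $b$ increases to any prescribed value, the roots in that half-plane stay bounded by Lemma 1. By the argument principle their number is constant, and hence zero. ◁

## 5. Concluding Remarks

The robustness of the strain feedback (2.2) to thermal damping depends on where heat leaves the string. It holds without restriction if the pinned end is insulated or the damped end is isothermal. It fails for every gain if $H_0>\cosh(\pi)H_1$. For weak coupling, the exact dividing line is (2.6).

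Two questions remain open. First, the coupling bound $\varepsilon$ in Theorem 2(a) comes from a compactness argument, and we have not shown that (3.1) suffices for strong coupling. In particular, we do not know whether all pairs with $0<(4-\pi)H_0\le\pi H_1<\infty$ are robust in the sense of Remark (i). Every other pair is classified by Theorems 2(b) and 3. Second, we have not shown that $\cosh\pi$ is the smallest ratio beyond which every gain can be destabilized.
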